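# Inductive Coordinated Attack by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose several agents gather evidence separately, and each may change their mind only a fixed finite number of times. They want to converge on a common verdict about a hypothesis, and never to converge on affirming it falsely. Namachivayam 2026 characterizes the solutions to this problem by means of the topological difference hierarchy and of witnesses that generate common inductive knowledge. We give a short, self-contained proof of that characterization, for arbitrary information bases and finite switching tolerances. It includes the optimality statement for finitely many worlds and sufficiently high tolerances. The proof rests on one integer-valued function of an agent's evidence, whose parity is the required strategy. We also show that one direction of one axiom of the accompanying logic is invalid, and that the remainder of the logic is sound.

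## 1 Introduction

According to Lewis 1969, common knowledge arises from a state of affairs which everyone has reason to believe, and which indicates as much to everyone. Namachivayam 2026, cited below as [N], makes this precise for learners with a bounded number of mind changes. Its main result, [N, Theorems 7.0–7.2], concerns agents who must agree in the limit on whether to attest a proposition $P$. It says:

1. The possible success sets of their protocols are the non-empty subsets of $P$ that lie low enough in each agent's difference hierarchy.
2. These are also the non-empty witnesses that generate common inductive knowledge of $P$ wherever they hold. Restricting any witness to the worlds where it generates such knowledge yields one of them, or the empty set.
3. With finitely many worlds and sufficiently high tolerances, the worlds where $P$ can become common inductive knowledge form the largest success set, provided there are any.

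The only earlier proof we know is the original one. It translates in both directions between learning methods and nested differences of open sets [N, Theorem 3.0]. It then glues nested differences by induction [N, Lemma 3.3], and uses a case analysis to relate them to reasons for belief [N, Theorem 3.2]. Statement 2 further relies on the fixed point theorems of Tarski and Kleene. Statement 3 relies on checking Kuratowski's axioms one by one and on analyzing another learning method [N, Lemma 7.1].

Our proof builds a single strategy (Theorem 3.0) and derives the rest from the definitions. It needs no gluing lemma, no fixed point theorem and no cited result. The main theorem is Theorem 6.0. Section 5 treats soundness and is not needed for it.

## 2 Pre-Theory

Imagine an agent who tolerates $n$ switches and holds a dial marked $0,1,\dots,n+1$. The dial only turns upward. She attests when it shows an odd number and defers judgement otherwise. She wants it to come to rest on an odd number exactly when $W$ is true. We give her this instruction:

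> Turn the dial to the highest position from which you can still be sure of succeeding. If there is none, leave it at $0$.

Suppose the dial then shows an odd number. She can decide $W$ with her remaining switches, starting from 'Yes.' She cannot decide it with one switch fewer starting from 'No,' for otherwise she would have turned the dial further. This is what [N] requires of an inductive reason to believe $W$. One maximization therefore supplies both the strategy and the reasons for following it.

Most of the ingredients are old. The difference hierarchy is Hausdorff's, and its link with mind changes goes back to Putnam 1965 and Kelly 1996. Mind change counters appear in Freivalds & Smith 1992. Closest to our two preliminary lemmas are Alexander 2014, who uses counters on Baire space whose parity tracks the current guess, and Borlido, Gehrke, Krebs & Straubing 2018, who obtain canonical difference chains from longest alternating sequences. Luo & Schulte 2005 describe optimal learners by a topological rank, and [N, Theorem 3.2] itself selects evidence of least complexity. Our contribution is to use the highest feasible dial position to connect strategies, nested differences and inductive reasons in one argument.

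## 3 Topology & Learning

In this section we fix one agent, with a *switching tolerance* $n\in\mathbb N=\{0,1,\dots\}$. Let $\Omega\neq\varnothing$ be a set of worlds. Her *information basis* $\mathcal E$ is a basis of non-empty sets for a topology $\mathcal T$ on $\Omega$. Write $\mathcal E(w)$ for the members of $\mathcal E$ that contain $w$. The following notions are those of [N].

- A subset of an open set $U$ is *$k$-open in $U$* if it equals $O_1\setminus(O_2\setminus(\cdots\setminus O_k))$ for some open sets $U\supseteq O_1\supseteq\dots\supseteq O_k$. Its complement in $U$ is then *$k$-closed in $U$*. Only $\varnothing$ is $0$-open, and no set is $(-1)$-open. We omit "in $U$" when $U=\Omega$.
- $\mathrm{Yes}(W\mid E)$ holds if, for some $0\le k\le n$, the set $W\cap E$ is $k$-closed but not $(k-1)$-open in $E$. We then say that $E\in\mathcal E$ gives *inductive reason to believe* $W$. The union of all such $E$ is $\mathbf R(W)$.
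- An *alternating chain* for a map $s:\mathcal E\to\{\mathrm{Yes},?\}$ is a finite, possibly empty, descending sequence in $\mathcal E$ along which $s$ reads $\mathrm{Yes},?,\mathrm{Yes},?,\dots$. The map is a *strategy* if it switches at most $n$ times after saying 'Yes,' that is, if every alternating chain has at most $n+1$ terms.
- $s$ *converges* to an output at $w$ if, for some $E\in\mathcal E(w)$, it gives that output on every member of $\mathcal E(w)$ contained in $E$. Since $\mathcal E$ is a basis, there is at most one such output. Write $[s]$ for the set of worlds where $s$ converges to 'Yes.'

Appending an empty set shows that $k$-open sets are $(k+1)$-open. Note also that $\mathrm{Yes}(W\mid E)$ depends on $W$ only through $W\cap E$.

We now express nested differences and strategies numerically.

- A *tally for $W$* on an open set $U$ is a function $f:U\to\mathbb N$ which is odd exactly on $W\cap U$, and for which every set $\{f\ge k\}$ is open. Tallies restrict to tallies on open subsets.
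- A *counter* is a function $t:\mathcal E\to\{0,\dots,n+1\}$ such that $E'\subseteq E$ implies $t(E')\ge t(E)$. Its *parity* is the map that outputs 'Yes' where $t$ is odd and '?' elsewhere. We put $\hat t(w)=\max_{E\in\mathcal E(w)}t(E)$.

**Lemma 3.0:** Let $a,k\in\mathbb N$. For even $a$, the set $W$ has a tally on $U$ with values in $[a,a+k]$ iff $W\cap U$ is $k$-open in $U$. For odd $a$, it has one iff $W\cap U$ is $k$-closed in $U$.

<u>Proof</u>

The formulas $O_j=\{f\ge a+j\}$ and $f=a+\sum_{j=1}^k 1_{O_j}$ match descending sequences of $k$ open subsets of $U$ with integer-valued functions $f:U\to[a,a+k]$ whose upper level sets are open. The nested difference consists of the points lying in an odd number of the $O_j$. These are the points where $f-a$ is odd. $\square$

**Lemma 3.1:** The strategies are exactly the parities of counters. If $s$ is the parity of a counter $t$, then $s$ converges at every world and $\hat t$ is a tally for $[s]$ on $\Omega$.

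<u>Proof</u>

Let $s$ be the parity of $t$. Along an alternating chain, $t$ is positive and strictly increasing, so the chain has at most $n+1$ terms. If $E\in\mathcal E(w)$ attains $\hat t(w)$, so does every smaller member of $\mathcal E(w)$. Hence $s$ converges at $w$, and it converges to 'Yes' iff $\hat t(w)$ is odd. The set $\{\hat t\ge k\}$ is open, being the union of all $E$ with $t(E)\ge k$.

Conversely, let $s$ be a strategy. Let $t(E)$ be the greatest number of terms in an alternating chain whose terms all contain $E$. This is a counter. Appending $E$ to a longest such chain must break the alternation, so $s(E)=\mathrm{Yes}$ iff $t(E)$ is odd. $\square$

We can now carry out the instruction from Section 2.

**Theorem 3.0:** For every $W\subseteq\Omega$ there is a strategy $s_W$ such that $[s_W]=W\cap\mathbf R(W)$, and $s_W(E)=\mathrm{Yes}$ only if $\mathrm{Yes}(W\mid E)$. If $W$ is $(n+1)$-open, then $[s_W]=W$.

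<u>Proof</u>

With the convention $\max\varnothing=0$, put

$$t(E)=\max\{a\in\{1,\dots,n+1\}: W\text{ has a tally on }E\text{ with values in }[a,n+1]\}.$$

Since tallies restrict, $t$ is a counter. Let $s_W$ be its parity. We make two claims.

*(A) If $t(E)$ is odd, then $\mathrm{Yes}(W\mid E)$. If $\mathrm{Yes}(W\mid E)$, then $t(E)>0$.*

Suppose $a=t(E)$ is odd, and let $k=n+1-a\le n$. By Lemma 3.0, $W\cap E$ is $k$-closed in $E$. If it were also $(k-1)$-open, then $k\ge1$, and the lemma would give a tally with values in $[a+1,n+1]$. This contradicts the maximality of $a$. For the second assertion, $\mathrm{Yes}(W\mid E)$ and Lemma 3.0 give a tally with values in $[1,n+1]$.

*(B) If $\hat t(w)>0$, then $\hat t(w)$ is odd iff $w\in W$.*

Choose $E\in\mathcal E(w)$ and a tally $f$ for $W$ on $E$ with values in $[\hat t(w),n+1]$. The open set $\{f\ge f(w)\}$ contains some $E'\in\mathcal E(w)$. Restricting $f$ to $E'$ gives the first inequality in

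$$f(w)\le t(E')\le\hat t(w)\le f(w).$$

So $\hat t(w)=f(w)$, which is odd iff $w\in W$.

Lemma 3.1 and the two claims now give

$$[s_W]=\{\hat t\text{ odd}\}=W\cap\{\hat t>0\},\qquad \{\hat t\text{ odd}\}\subseteq\mathbf R(W)\subseteq\{\hat t>0\}.$$

Intersecting the inclusions with $W$ yields $[s_W]=W\cap\mathbf R(W)$.

Finally, an $(n+1)$-open $W$ has a tally $f$ on $\Omega$ with values in $[0,n+1]$. Each $w\in W$ lies in some $E\in\mathcal E$ contained in $\{f\ge1\}$, and then $t(E)>0$. So $[s_W]=W$. $\square$

**Corollary 3.0:** The following are equivalent:

- (a) $W=[s]$ for some strategy $s$.
- (b) $W$ is $(n+1)$-open.
- (c) $W\subseteq\mathbf R(W)$.

<u>Proof</u>

Lemmas 3.1 and 3.0 give (a) $\Rightarrow$ (b). Theorem 3.0 gives (b) $\Rightarrow$ (c) $\Rightarrow$ (a). $\square$

## 4 Semantics

A *frame* consists of $\Omega$, a non-empty set $N$ of agents, and an information basis $\mathcal E_i$ and tolerance $n_i\in\mathbb N$ for each $i\in N$. A subscript $i$ marks the notions of Section 3 for agent $i$. The remaining operators of [N] are:

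$$
\begin{aligned}
\mathbf I_{i@W}(X)&=\{w:\forall E\in\mathcal E_i(w),\ \mathrm{Yes}_i(W\mid E)\to W\cap E\subseteq X\},\\
\mathbf B_{i@W}(X)&=\mathbf R_i(W)\cap\mathbf I_{i@W}(X),\\
\mathbf S_i(X)&=\textstyle\bigcup_{W\subseteq\Omega}\big(W\cap\mathbf B_{i@W}(X)\big),\\
\mathbf G_W(P)&=\textstyle\bigcap_{k\ge1}\Gamma_W^k(P),\quad\text{where }\Gamma_W(X)=\bigcap_{i\in N}\mathbf B_{i@W}(X),\\
\mathbf L(P)&=\textstyle\bigcup_{W\subseteq\Omega}\big(W\cap\mathbf G_W(P)\big).
\end{aligned}
$$

In order, they express indication, deductive reason to believe, true reason to believe, the generation of common inductive knowledge by $W$, and Lewisian common inductive knowledge. The maps $\mathbf B_{i@W}$ and $\Gamma_W$ are monotone, and by definition

$$W\subseteq X\quad\text{implies}\quad\mathbf B_{i@W}(X)=\mathbf R_i(W).\tag{$*$}$$

**Lemma 4.0:**

1. $\mathbf G_W(P)\subseteq\mathbf B_{i@W}(P\cap\mathbf G_W(P))$ for each $i$.
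2. If $Q\subseteq\Gamma_W(P)\cap\Gamma_W(Q)$, then $Q\subseteq\mathbf G_W(P)$.

<u>Proof</u>

A world $w\in\mathbf G_W(P)$ lies in $\mathbf B_{i@W}(\Gamma_W^k(P))$ for every $k\ge0$. So $w\in\mathbf R_i(W)$, and each $E\in\mathcal E_i(w)$ with $\mathrm{Yes}_i(W\mid E)$ satisfies $W\cap E\subseteq\bigcap_{k\ge0}\Gamma_W^k(P)=P\cap\mathbf G_W(P)$. This proves 1. Part 2 follows by induction on $k\ge1$, since $Q\subseteq\Gamma_W^k(P)$ gives $Q\subseteq\Gamma_W(Q)\subseteq\Gamma_W^{k+1}(P)$. $\square$

An *$i$-cell* is an open set of $\mathcal T_i$ if $n_i=0$, and a difference of two such open sets if $n_i>0$. The $i$-cells include $\Omega$ and are closed under binary intersections, so they form a basis for a topology $\mathcal T_i^+$. For $n_i>0$ this is the topology of Skula 1969. Its basic sets also feature in Baltag, Gierasimczuk & Smets 2016 and in [N, Lemmas 4.3–4.5].

**Theorem 4.0:** $\mathbf S_i$ is the interior operator of $\mathcal T_i^+$.

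<u>Proof</u>

An $i$-cell $D\subseteq X$ is $(n_i+1)$-open. Corollary 3.0 and $(*)$ give $D\subseteq\mathbf R_i(D)=\mathbf B_{i@D}(X)$, so $D\subseteq\mathbf S_i(X)$.

Conversely, let $w\in W\cap\mathbf B_{i@W}(X)$. Some $E\in\mathcal E_i(w)$ satisfies $\mathrm{Yes}_i(W\mid E)$ and $W\cap E\subseteq X$. By Lemma 3.0, $W$ has a tally $f$ on $E$ with values in $[1,n_i+1]$. The set $D=\{f\ge f(w)\}\setminus\{f\ge f(w)+1\}$ is an $i$-cell, since it equals $E$ when $n_i=0$. As $f(w)$ is odd, $w\in D\subseteq W\cap E\subseteq X$. $\square$

As in [N], let $\mathbf C(P)$ be the interior of $P$ in the topology $\bigcap_i\mathcal T_i^+$. It is the set of worlds where $P$ *can become common inductive knowledge*.

**Corollary 4.0:** $\mathbf C(P)$ is the greatest $X$ with $X\subseteq P\cap\bigcap_i\mathbf S_i(X)$, and it satisfies this with equality. It depends on the tolerances only through which of them are zero.

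<u>Proof</u>

By Theorem 4.0, both the inclusion and the equality say that $X$ is a subset of $P$ open in every $\mathcal T_i^+$. The definition of $\mathcal T_i^+$ uses $n_i$ only through whether $n_i=0$. $\square$

## 5 Syntax & Soundness

The logic of [N] has finitely many agents. It extends classical propositional logic by connectives interpreted as $\mathbf R,\mathbf I,\mathbf B,\mathbf S,\mathbf G,\mathbf C$. We write its axioms and rules as statements about sets, keep their names, and drop the subscript $i$.

The axiom $\mathrm{Ax_R}$ asserts that $\mathbf R(W)=\mathbf R(\mathbf R(W))$. This can fail. Take

$$\Omega=\{x,y,z\},\qquad\mathcal E=\{\Omega,\{x\},\{y,z\}\},\qquad n=1,\qquad W=\{x,y\}.$$

No open set separates $y$ from $z$, so $W$ has no tally on $\Omega$ or on $\{y,z\}$. Hence $\mathbf R(W)=\{x\}$. But $\{x\}$ is $1$-closed and not $0$-open in $\Omega$, so $\mathbf R(\mathbf R(W))=\Omega$. The argument in [N] overlooks this case $k=1$. Soundness therefore holds only in the following corrected form.

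**Theorem 5.0:** The proof system of [N] is sound once $\mathrm{Ax_R}$ is weakened to $\mathbf R(W)\subseteq\mathbf R(\mathbf R(W))$.

<u>Proof</u>

Call $E$ a *$W$-reason* if $\mathrm{Yes}(W\mid E)$. The axioms and rules fall into six groups.

- The following are immediate from the definitions: $\mathbf I_W(W)=\mathbf I_W(\Omega)=\Omega$ (I1, $\mathrm{R_I}$); $\mathbf I_W(X)\cap\mathbf I_W(X^c\cup Y)\subseteq\mathbf I_W(Y)$ (I6); $\mathbf B_W(X)=\mathbf R(W)\cap\mathbf I_W(X)$ (B1); and $W\cap\mathbf B_W(X)\subseteq\mathbf S(X)$ (S1).
- Taking $k=0$ shows that any evidence $E\subseteq X$ is an $X$-reason. So $\mathbf R(\Omega)=\Omega$ ($\mathrm{R_R}$). Moreover, each $W$-reason is an $\mathbf R(W)$-reason contained in $\mathbf R(W)$. This gives the weakened $\mathrm{Ax_R}$ and $\mathbf I_{\mathbf R(W)}(X)\subseteq\mathbf I_W(X)$ (I3).
- If $E$ is a $W$-reason, every point of $W\cap E\cap\mathbf I_W(X)$ lies in $X$. This gives $\mathbf I_W(\mathbf I_W(X))\subseteq\mathbf I_W(X)$ (I2).
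- If $E$ is a $W$-reason and $W\cap E\subseteq X$, then $(W\cap X)\cap E=W\cap E$, so $E$ is a $(W\cap X)$-reason. This gives $\mathbf I_W(X)\subseteq\mathbf I_W(\mathbf R(W\cap X))$ (I4), $\mathbf I_W(X)\cap\mathbf I_{W\cap X}(Y)\subseteq\mathbf I_W(Y)$ (I5), and $\mathbf B_W(X)\subseteq\mathbf R(W\cap X)$ (B2).
- Part 1 of Lemma 4.0 puts $\mathbf G_W(P)$ inside $\mathbf B_W(P)$ and $\mathbf B_W(\mathbf G_W(P))$ (G1, G2). Part 2 is the rule $\mathrm{R_G}$.
- By Theorem 4.0, $\mathbf S(X)\subseteq X$, and $\mathbf S$ is idempotent and preserves binary intersections (S2–S4). Finally, C1, C2 and $\mathrm{R_C}$ say that $\mathbf C(P)$ is the greatest solution of the inclusion in Corollary 4.0. $\square$

## 6 Inductive Coordinated Attack

A *protocol* assigns a strategy $s_i$ to each agent. It *solves coordinated attack for $P$* if the sets $[s_i]$ are contained in $P$ (validity), equal to one another (agreement), and non-empty (nontriviality). Their common value is its *success set*.

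The next theorem contains [N, Theorems 7.0–7.2 and Lemmas 7.0–7.1]. Its condition (c) plays the role that evident events play in Monderer & Samet 1989.

**Theorem 6.0:** Fix any frame and any $P\subseteq\Omega$.

1. For $W\subseteq\Omega$, the following are equivalent:
   - (a) $W\subseteq P$, and each agent $i$ has a strategy $s_i$ with $[s_i]=W$.
   - (b) $W\subseteq P$, and $W$ is $(n_i+1)$-open in each $\mathcal T_i$.
   - (c) $W\subseteq P\cap\bigcap_i\mathbf R_i(W)$.
   - (d) $W=W\cap\mathbf G_W(P)$.

   The success sets of protocols solving coordinated attack for $P$ are exactly the non-empty such sets. Moreover, $W\cap\mathbf G_W(P)$ satisfies these conditions for every $W\subseteq\Omega$.
2. $\mathbf L(P)$ is the union of these success sets, and $\mathbf L(P)\subseteq\mathbf C(P)$.
3. Suppose each $\mathcal E_i$ is finite, as it is when $\Omega$ is finite. For each $i$ there is a least $n^*_{i,P}\in\mathbb N$ such that $\mathbf C(P)$ is $(n^*_{i,P}+1)$-open in $\mathcal T_i$. If $n_i\ge n^*_{i,P}$ for all $i$, then $\mathbf L(P)=\mathbf C(P)$, and this set, if non-empty, is the largest success set.

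<u>Proof</u>

*Part 1.* Conditions (a)–(c) are equivalent by Corollary 3.0. By definition, the success sets are the non-empty sets satisfying (a).

Assume (c). By $(*)$, we have $\Gamma_W(P)=\Gamma_W(W)=\bigcap_i\mathbf R_i(W)\supseteq W$. Lemma 4.0 with $Q=W$ gives (d).

Now let $W$ be arbitrary, and put $V=W\cap\mathbf G_W(P)$. Take $w\in V$ and $i\in N$. By Lemma 4.0, some $E\in\mathcal E_i(w)$ satisfies $\mathrm{Yes}_i(W\mid E)$ and $W\cap E\subseteq P\cap\mathbf G_W(P)$. Thus $w\in P$ and $V\cap E=W\cap E$. The latter gives $\mathrm{Yes}_i(V\mid E)$, so $w\in\mathbf R_i(V)$. Hence $V$ satisfies (c). This proves the last assertion, and also that (d) implies (c).

*Part 2.* By Part 1, $\mathbf L(P)$ is the union of the sets $W$ satisfying (a)–(d), hence of the success sets. For each such $W$, condition (c) and $(*)$ give $W\subseteq W\cap\mathbf B_{i@W}(W)\subseteq\mathbf S_i(W)$ for all $i$. So $W\subseteq\mathbf C(P)$ by Corollary 4.0.

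*Part 3.* Fix $i$ and define

$$f(w)=2\,|\mathcal E_i(w)|+1_{\mathbf C(P)}(w).$$

This function is bounded and is odd exactly on $\mathbf C(P)$. Let $v$ lie in the open neighbourhood $\bigcap\mathcal E_i(w)$ of $w$, so that $\mathcal E_i(v)\supseteq\mathcal E_i(w)$. If the inclusion is strict, then $f(v)>f(w)$. Otherwise $v$ and $w$ lie in the same open sets, hence in the same $i$-cells. Then $f(v)=f(w)$, because $\mathbf C(P)$ is a union of $i$-cells.

Thus $f$ is a bounded tally for $\mathbf C(P)$, and $n^*_{i,P}$ exists by Lemma 3.0. If every $n_i\ge n^*_{i,P}$, then $\mathbf C(P)$ satisfies (b), and Parts 1 and 2 finish the proof. $\square$

## 7 Future Directions & Conclusion

We have derived the solution of inductive coordinated attack from a single counter. The construction also shows that each success set $W$ is achieved by a protocol whose agents attest only when their current evidence gives them inductive reason to believe $W$: each agent follows the strategy $s_W$ of Theorem 3.0.

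We have not addressed two questions raised in [N]. One is the extension to ordinal tolerances, where a counter would have to run downward. The other is completeness, which should now be asked of the corrected system of Theorem 5.0.
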